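# OPTIMAL BOUNDS FOR SMALL-SAMPLE ESTIMATION OF UNITARILY INVARIANT NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well any unitarily invariant norm of a real $n\times n$ matrix can be estimated from $k$ adaptively chosen matrix-vector products, at most $t$ of which involve the transpose. Let $r=\min\{k,2t+2\}$. Up to a factor that is polynomial in $k$ and independent of $n$ and of the norm, the best worst-case error factor at confidence $2/3$ is the square root of the distortion between the norm and a weighted maximum of the Schatten norms of orders $2,4,\dots,2r$. This characterizes the unitarily invariant norms that admit dimension-free small-sample estimates. For fixed $k$ it gives the optimal power of $n$ for every Schatten norm, for instance $n^{1/(4r)}$ for the spectral norm.

**Key words.** small-sample estimation, norm estimation, unitarily invariant norms, matrix-vector complexity, lower bounds

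## 1. Introduction

A matrix $B$ that represents an inverse, a residual, or a Fréchet derivative can often be applied to a vector even though it cannot be formed. Small-sample estimation, introduced by Gudmundsson, Kenney, and Laub [9, 11], seeks the order of magnitude of a norm of $B$ from a handful of such products. The goal is a bound

$$\mathrm{Prob}\left\{\frac{\|B\|}{\tau}\le \mathrm{estimator}_k(B)\le \tau\|B\|\right\}\ge 1-\delta(k,\tau),\tag{1.1}$$

in which $\delta(k,\tau)$ depends neither on $B$ nor on its size, and tends to $0$ as $\tau$ grows. Gratton and Titley-Peloquin [8] proved rank-independent bounds for the Gaussian estimator of the Frobenius norm.

The Frobenius norm is often a substitute for another norm that one would rather know. It is therefore natural to ask which norms admit a bound (1.1), how many products they need, and how large $\tau$ must be when no such bound exists. We answer these questions for all unitarily invariant norms and all randomized adaptive algorithms in exact arithmetic.

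Suppose that $k$ products are allowed, at most $t$ of them with $B^T$, and put

$$r=\min\{k,\,2t+2\}.\tag{1.2}$$

A simple estimator obtains the orders of magnitude of the Schatten norms of orders $2,4,\dots,2r$. Our main result, Theorem 3.1, says that in the worst case nothing more can be obtained. For every unitarily invariant norm, a weighted maximum of these $r$ estimates has the optimal tolerance $\tau$ at confidence $2/3$, up to a factor $O(k^8)$. The number of products is not increased in this comparison, and no logarithm of the dimension is lost. Both points matter when $k$ is small, since one additional product can change the optimal tolerance by a power of $n$.

In particular, a sequence of unitarily invariant norms admits (1.1) if and only if it is uniformly equivalent to a weighted maximum of those $r$ Schatten norms. In the transpose-free setting of [8, 9], only the Frobenius norm, the Schatten 4-norm, and norms equivalent to their weighted maxima qualify. The same method gives the exact minimax error for normalized traces of continuous functions of symmetric matrices with spectrum in a fixed compact set, when $k$ is fixed and $n\to\infty$.

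## 2. The Schatten estimator

Throughout, $B\in\mathbb R^{n\times n}$ has singular values $\sigma=(\sigma_1,\dots,\sigma_n)$, and $\|B\|=\Phi(\sigma)$ for a symmetric gauge function $\Phi$. Shorter vectors are padded with zeros. The Schatten $p$-norm is $\|B\|_{(p)}=\|\sigma\|_p$. The letters $c$ and $C$ denote positive absolute constants. Our results on norms also hold for rectangular matrices, with $n$ the smaller dimension: the estimator below applies unchanged, and the hard examples can be padded with zeros.

**DEFINITION 2.1.** *Let $k\ge1$ and $0\le t\le k$. A $(k,t)$-estimator is a randomized, Borel measurable procedure that accesses $B$ through at most $k$ products $Bv$ or $B^Tv$, at most $t$ of the second kind. Each product may depend on all earlier ones. We denote by $\tau_{k,t}$ the infimum of all $\tau\ge1$ for which some $(k,t)$-estimator, for every $B$, returns a number in $[\|B\|/\tau,\ \tau\|B\|]$ with probability at least $2/3$.*

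With $r$ as in (1.2), associate with the norm the quantities

$$c_j=\min_{B\ne0}\frac{\|B\|}{\|B\|_{(2j)}},\qquad N_r(B)=\max_{1\le j\le r}c_j\|B\|_{(2j)},\qquad D_r=\max_{B\ne 0}\frac{\|B\|}{N_r(B)}.\tag{2.1}$$

Thus $N_r$ is the largest weighted maximum of the first $r$ even Schatten norms that lies below $\|\cdot\|$, and

$$N_r(B)\le\|B\|\le D_rN_r(B).\tag{2.2}$$

We call $D_r$ the *distortion*. Examples are computed in section 4.

**DEFINITION 2.2.** *Let $z,z'\in\mathbb R^n$ be independent standard normal vectors. Put $v_0=z$, and let $v_j=Bv_{j-1}$ for odd $j$ and $v_j=B^Tv_{j-1}$ for even $j$. Let $\omega_j=\|v_j\|_2$ for $1\le j\le r$, except that $\omega_r=|v_{r-1}^TBz'|$ when $r=2t+2$. The Schatten estimator is*

$$\zeta_r(B)=\sqrt{D_r}\,\max_{1\le j\le r}c_j\,\omega_j^{1/j}.$$

It uses $r$ products, at most $t$ of them with $B^T$. Its ingredients are known. The number $\|v_j\|_2$ is the one-sample Gaussian estimator of [8] applied to an alternating product of $B$ and $B^T$. For the spectral norm this is the power estimate of Dixon [6]; see also [13]. Estimating even Schatten norms through inner products of independent samples goes back to [12, 14].

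**PROPOSITION 2.3.** *For every $B$ and every $\tau\ge1$,*

$$\mathrm{Prob}\left\{\frac{\|B\|}{\tau}\le\zeta_r(B)\le\tau\|B\|\right\}\ge1-\frac{6\sqrt{D_r}}{\tau}.$$

*Proof.* We may assume that $B\neq0$ and $\kappa=\tau/\sqrt{D_r}\ge6$. By (2.2), the estimator succeeds if $Q_j=\omega_j^2/\|B\|_{(2j)}^{2j}$ lies in $[\kappa^{-2j},\kappa^{2j}]$ for every $j$.

A convex combination $Q$ of independent $\chi^2(1)$ variables satisfies $\mathbb E e^{-sQ}\le(1+2s)^{-1/2}$ for $s>0$. Taking $s=1/(2u)$ gives $\mathrm{Prob}\{Q\le u\}\le\sqrt{eu}$. Each $Q_j$ is such a combination, except that for $r=2t+2$ the variable $Q_r$ is a product of two independent ones. In that case $r\ge2$, so $\mathrm{Prob}\{Q_r\le\kappa^{-2r}\}\le2\sqrt e/\kappa$. Every $Q_j$ has mean $1$, and Markov's inequality bounds the upper tails. The probability of failure is at most

$$\sum_{j\ge1}\left(\sqrt e\,\kappa^{-j}+\kappa^{-2j}\right)+\frac{2\sqrt e}{\kappa}\le\frac6\kappa.\qquad∎$$

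## 3. Matching lower bounds

Even Schatten norms are known to be exceptional for nonadaptive linear sketches [14, 20], and Andoni, Krauthgamer, and Razenshteyn [1] characterized the norms with short sketches in terms of embeddings. Those lower bounds do not apply to adaptive products. In the product model, upper bounds for many spectral sums are given in [16], and the cost of high relative accuracy without the transpose is studied in [10]. For the spectral norm, the lower bound of [18] gives a tolerance of the form $n^{c/k}$, without identifying $c$.

The closest technique is the reduction of adaptive algorithms to block Krylov data due to Chewi et al. [4]; see also [2]. With it, Dereziński, Epperly, and Meyer [5, Theorem 2.4] show that if $g$ is badly approximable by polynomials of degree $2k$ and $n$ is large, then $k$ products are needed to estimate $\operatorname{tr}g(A)$ within $5\|g(A)\|_F$. Musco et al. [15, Proposition 3.1] show that $k$ products with a large symmetric matrix $A$ reveal little beyond $\operatorname{tr}A^j$ for $j\le4k$.

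The order $4k$ is the one that enters the variance of $z^TA^{2k}z$, and it is twice what the estimator above uses. For order-of-magnitude estimation we have to confuse spectra whose power sums above order $2k$ differ by unbounded factors. The following theorem shows that this is possible.

**THEOREM 3.1.** *There is an absolute constant $c>0$ such that, for all $n\ge1$, $k\ge1$, $0\le t\le k$, and every unitarily invariant norm on $\mathbb R^{n\times n}$,*

$$c\,k^{-8}\sqrt{D_r}\ \le\ \tau_{k,t}\ \le\ 18\sqrt{D_r},\qquad r=\min\{k,2t+2\}.\tag{3.1}$$

The upper bound follows from Proposition 2.3. The lower bound rests on two observations. First, the high-order part of every variance that an algorithm can encounter comes from the square of a single scalar polynomial (Lemma 3.2). Second, that part can be masked by moving the spectrum slightly at random (section 3.3).

### 3.1. What an adaptive estimator can observe

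Put $m=2k$ and $R=2r$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ be real, and let $Z\in\mathbb R^{n\times m}$ be a standard normal matrix with rows $z_i^T$. Define

$$M=(M_0,\dots,M_R),\qquad M_j=Z^T\Lambda^jZ.$$

This is a random element of a space of dimension $d=(R+1)m(m+1)/2$. We identify linear functionals on this space with polynomials $F(u)=\sum_{j=0}^RF_ju^j$ having symmetric $m\times m$ coefficients:

$$\langle F,M\rangle=\sum_{j=0}^R\operatorname{tr}(F_jM_j)=\sum_{i=1}^nz_i^TF(\lambda_i)z_i.$$

Call such an $F$ *admissible* if

$$\deg\Big(\|F(u)\|_F^2-\big(\operatorname{tr}F(u)\big)^2\Big)\le R.\tag{3.2}$$

For a general $F$ this degree is $2R$. Expanding the squares shows that if $F$ is admissible, then so is $F-F(0)$.

A *probing rule* is a randomized procedure that observes a bounded number of adaptively chosen values $\langle F,M\rangle$ and then returns a number. We require that, whatever answers it receives, every linear combination of the chosen $F$ is admissible.

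**LEMMA 3.2.** *Let $U,V$ be independent Haar orthogonal matrices. For each $(k,t)$-estimator there is a probing rule whose output, for every $\Lambda$, has the same distribution as the output of the estimator on $U\Lambda V^T$. With $r=k$, the same holds for any procedure that makes $k$ products with $U\Lambda U^T$.*

*Proof.* The first part of the argument is a form of the reduction in [4]. For a vector polynomial $p\in\mathbb R[u]^m$, let $\hat p\in\mathbb R^n$ have entries $p(\lambda_i)^Tz_i$. Then

$$\Lambda\hat p=\widehat{up},\qquad \hat p^T\hat q=\big\langle\tfrac12(pq^T+qp^T),M\big\rangle,\tag{3.3}$$

the second identity holding when $\deg p,\deg q\le r$.

We sample $U$ and $V$ only as they are needed. The rule maintains spaces $\mathcal P,\mathcal Q$ of vector polynomials, initially $\{0\}$, together with the vectors $V\hat p$ for $p\in\mathcal P$ and $U\hat q$ for $q\in\mathcal Q$. Given these values, $V$ and $U$ remain independent uniform isometries between the corresponding orthogonal complements.

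Suppose that $Bv$ is requested. If $v$ has a nonzero component $v_\perp$ orthogonal to $V\hat{\mathcal P}$, then $V^Tv_\perp$ is uniform on a sphere in $\hat{\mathcal P}^\perp$. We realize it by projecting and rescaling an unused column among the first $k$ columns of $Z$, and add the corresponding coordinate vector to $\mathcal P$. Now $v=V\hat p$ for a known $p\in\mathcal P$, and $Bv=U\widehat{up}$. The projection of $\widehat{up}$ on $\hat{\mathcal Q}$ has a known image under $U$. The image of the remainder is uniform on a sphere in $(U\hat{\mathcal Q})^\perp$, and the rule draws it with its own randomness. It then adds $up$ to $\mathcal Q$.

Products with $B^T$ are handled symmetrically, using the last $k$ columns of $Z$. For $U\Lambda U^T$ we use a single space $\mathcal P=\mathcal Q$. All these steps need only inner products of the form (3.3). If a step cannot be carried out, which for genuine data has probability zero, the rule returns $0$. It is therefore defined for every value of $M$.

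It remains to prove admissibility. Let $p\wedge q$ be the vector of $2\times2$ minors of $[p,\ q]$. We claim that

$$\deg p\le r\quad\text{and}\quad\deg(p\wedge q)\le r\qquad\text{for all }p,q\in\mathcal P\cup\mathcal Q.\tag{3.4}$$

Suppose that a space $\mathcal W$ of vector polynomials is enlarged by one element $u^sw$ with $w\in\mathcal W$. Since $w\wedge w=0$,

$$(p+\alpha u^sw)\wedge(q+\alpha'u^sw)=p\wedge q+u^s\,(\alpha\, w\wedge q+\alpha'\,p\wedge w).$$

Hence the largest degree of a wedge product grows by at most $s$, as does the largest degree of an element.

The space $\mathcal P+\mathcal Q$ is contained in one obtained from the constants by $k$ enlargements with $s=1$. This proves (3.4) with $k$ in place of $r$, and settles the symmetric case.

Next consider $u\mathcal P+\mathcal Q$, and start from the span of $ue_1,\dots,ue_k,e_{k+1},\dots,e_{2k}$, whose wedge products have degree at most $2$. A product with $B$ requires no enlargement. A product with $B^T$ adds $uq$ to $\mathcal P$ for some $q\in\mathcal Q$, and so requires one enlargement with $s=2$. This proves (3.4) with $2t+2$ in place of $r$, and the claim follows.

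Any linear combination of the functionals used has the form $F=\Pi\Gamma\Pi^T$, where $\Gamma$ is a constant symmetric matrix and the columns of $\Pi$ lie in $\mathcal P\cup\mathcal Q$. The polynomial $(\operatorname{tr}F)^2-\|F\|_F^2$ is twice the sum of the principal $2\times2$ minors of $F$. By the Cauchy–Binet formula, it is a linear combination of products of two $2\times 2$ minors of $\Pi$. Thus (3.4) gives (3.2). ∎

### 3.2. Perturbations that a probing rule cannot detect

The admissible polynomials do not form a linear space. A perturbation of $M$ may therefore be large and still have little effect on any admissible functional. We show that smooth noise hides such a perturbation even from an adaptive rule.

Suppose that a deterministic procedure inspects $x\in\mathbb R^N$ through a bounded number of adaptively chosen inner products. Let $L(x)$ be the span of the vectors it uses on input $x$. The inputs that produce the same answers as $x$ form the *fiber* $x+L(x)^\perp$.

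**LEMMA 3.3.** *Let $\mathcal A\subseteq\mathbb R^N$ be an event determined by the answers. If $g$ is integrable on $\mathbb R^N$ and has integral zero over every fiber, then $\int_{\mathcal A}g=0$.*

*Proof.* Use induction on the number of inner products. If there are none, then $\mathcal A$ is empty or is the only fiber. Otherwise the first vector is fixed, and we may assume that it is nonzero. On each affine hyperplane orthogonal to it, the rest of the procedure is of the same kind with one inner product fewer. Apply the induction hypothesis and Fubini's theorem. ∎

**LEMMA 3.4.** *Let $X\in\mathbb R^N$ have a $C^1$ density $\varphi$ such that $\varphi$ and $\nabla\varphi$ decay exponentially, and suppose that $\mathbb E\,(w^T\nabla\log\varphi(X))^2\le\mathcal I$ for all unit vectors $w$. Let $T:\mathbb R^N\to\mathbb R^d$ be linear and onto. Let $(Y,E)$ be a pair of random vectors in $\mathbb R^d$, independent of $X$, with $E$ square integrable and*

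$$\mathbb E\langle F,E\rangle^2\le\eta^2\|T^*F\|_2^2\qquad\text{for every admissible }F.$$

*Then the outputs of any probing rule on $Y+TX$ and on $Y+TX+E$ are within $\eta d\sqrt{\mathcal I}$ in total variation.*

*Proof.* Let $\Sigma$ be the second-moment matrix of $E$, and put $\chi=\|(\Sigma^\dagger)^{1/2}E\|_2$. Then $\mathbb E\chi^2\le d$. By the Cauchy–Schwarz inequality, almost surely

$$|\langle F,E\rangle|\le\chi\eta\|T^*F\|_2\qquad\text{for all admissible }F\text{ simultaneously}.\tag{3.5}$$

Condition on $Y$, $E$, and the randomness of the rule, and write $E=Te$. The rule now inspects $X$ or $X+e$ through inner products with vectors $T^*F$. For an event $\mathcal A$ determined by the answers,

$$\mathrm{Prob}\{X+e\in\mathcal A\}-\mathrm{Prob}\{X\in\mathcal A\}=-\int_0^1\!\!\int_{\mathcal A}e^T\nabla\varphi(x-se)\,dx\,ds.$$

Split $e=e_\parallel(x)+e_\perp(x)$ along $L(x)$ and $L(x)^\perp$. Both parts are constant on each fiber. The term containing $e_\perp$ is a derivative along the fiber, so it contributes nothing, by Lemma 3.3.

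Every element of $L(x)$ has the form $T^*F$ with $F$ admissible. Hence (3.5) gives $\|e_\parallel(x)\|_2\le\chi\eta$. If $P$ is the orthogonal projector on the $d$-dimensional range of $T^*$, the remaining term is at most

$$\chi\eta\int\|P\nabla\varphi\|_2=\chi\eta\,\mathbb E\|P\nabla\log\varphi(X)\|_2\le\chi\eta\sqrt{d\,\mathcal I}$$

in absolute value. Taking expectations completes the proof. ∎

### 3.3. Proof of the lower bound

We use three classical facts about a polynomial $q(u)=\sum_{j\le R}q_ju^j$ whose maximum modulus on $[-1,1]$ is $\bar q$; see [17].

* (P1) $|q_j|\le R^j\bar q$. This follows from V. Markov's coefficient inequality.
* (P2) The function $\theta\mapsto q(\cos\theta)$ has Lipschitz constant at most $R\bar q$. This is Bernstein's inequality.
* (P3) $\bar q^{\,2}\le2\sum_{l=0}^R|q(u_l)|^2$, where $u_0,\dots,u_R$ are the zeros of the Chebyshev polynomial $T_{R+1}$. This follows from discrete orthogonality and the Cauchy–Schwarz inequality.

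By taking inner products with a fixed matrix, all three extend to matrix polynomials in the Frobenius norm.

*Step 1: Two spectra.* Put $\nu=2m+5$ and $K=2+R+(R+1)\nu$. Then $R\le2k$, $K\le Ck^2$, and $d\le Ck^3$. Since $\Phi(e_1)\|x\|_\infty\le\Phi(x)\le\Phi(e_1)\|x\|_1$, we have $D_r\le n$. The lower bound is therefore trivial if $n<K$. Assume that $n_0=\lfloor n/K\rfloor\ge1$.

Choose $x\ge0$ with $\Phi(x)=D_r$ and $\|x\|_{2j}\le1/c_j$ for $j\le r$. For each $j\le r$ choose $y^{(j)}\ge0$ with $\Phi(y^{(j)})=1$ and $\|y^{(j)}\|_{2j}=1/c_j$, and let $y=\sum_jy^{(j)}$.

Now keep only the $n_0$ largest entries of $x$ and of $y$. Since $n\le2Kn_0$, this reduces $\Phi(x)$ by a factor of at most $2K$, and each $\|y\|_{2j}$ by a factor of at most $\sqrt{2K}$. After dividing $x$ by $\sqrt{2K}$, we have nonnegative vectors $x,y\in\mathbb R^{n_0}$ with

$$\Phi(x)\ge(2K)^{-3/2}D_r,\qquad\Phi(y)\le r,\qquad\|x\|_{2j}\le\|y\|_{2j}\quad(1\le j\le r).\tag{3.6}$$

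*Step 2: Random nodes.* Let $\beta=1/(64R^{3/2}d)$. Let $\xi_1,\dots,\xi_R$ be independent, each with density $\beta^{-1}\cos^2(\pi s/2\beta)$ on $[-\beta,\beta]$. This density is $C^1$ on $\mathbb R$ and has Fisher information $\pi^2/\beta^2$.

Put $\theta_l^\circ=l\pi/(R+1)$ for $1\le l\le R$. We claim that there is $\theta=\theta(\xi)\in\mathbb R^R$ such that

$$\sum_{l=1}^R(\cos j\theta_l-\cos j\theta_l^\circ)=j\xi_j\quad(1\le j\le R),\qquad\|\theta-\theta^\circ\|_2\le2\|\xi\|_2.\tag{3.7}$$

Let $\Psi_j(\theta)$ be the sum in (3.7) divided by $j$. The Jacobian of $\Psi$ is $J(\theta)=-(\sin j\theta_l)_{j,l}$. It satisfies

$$J(\theta^\circ)^TJ(\theta^\circ)=\tfrac{R+1}2I,\qquad\|J(\theta)-J(\theta^\circ)\|_F\le R^{3/2}\|\theta-\theta^\circ\|_2.$$

Since $2\|\xi\|_2\le1/(2R^{3/2})$, the map $\theta\mapsto\theta-J(\theta^\circ)^{-1}(\Psi(\theta)-\xi)$ is a $\frac12$-contraction of the ball of radius $2\|\xi\|_2$ about $\theta^\circ$ into itself. Its fixed point satisfies (3.7).

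*Step 3: The hard matrices.* Let $0<\epsilon\le1/(2R)$, to be chosen below. For each $i\le n_0$, place the following $K$ entries on the diagonal of $\Lambda_1$:

* (a) $\epsilon x_i$ and $-\epsilon x_i$;
* (b) $y_i\cos\theta_l$ for $1\le l\le R$;
* (c) $\nu$ copies of $y_iu_l$ for $0\le l\le R$.

Fill the remaining positions with zeros. Define $\Lambda_0$ in the same way, but with zeros in group (a). The matrices $B_0=U\Lambda_0V^T$ and $B_1=U\Lambda_1V^T$ always satisfy

$$\|B_0\|\le K\Phi(y),\qquad\|B_1\|\ge\epsilon\Phi(x).\tag{3.8}$$

Let $M^{(0)}$ and $M^{(1)}$ be the corresponding data, formed with the same $Z$ and $\xi$. We will show that no probing rule distinguishes them well.

Let $W_{il}$ be the sum of $zz^T$ over the $\nu$ rows of $Z$ that belong to the pair $(i,l)$ in group (c). These are independent Wishart matrices, with density proportional to $(\det W)^{(m+4)/2}e^{-\operatorname{tr}W/2}$ on the positive definite cone. Extended by zero, this density is $C^2$. Its Fisher information in a symmetric direction $A$ with $\|A\|_F=1$ is

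$$\frac{m+4}2\,\mathbb E\operatorname{tr}(W^{-1}AW^{-1}A)\le\frac{m+4}2\,\mathbb E\operatorname{tr}W^{-2}=\frac m{m+5}<1.\tag{3.9}$$

Here we used $\mathbb E\operatorname{tr}W^{-2}=m(\nu-1)/[(\nu-m)(\nu-m-1)(\nu-m-3)]$; see [19].

Given $F$, expand

$$S(u)=\sum_{i=1}^{n_0}\operatorname{tr}F(y_iu)=\sum_{j=0}^RS_jT_j(u)$$

in Chebyshev polynomials. By (3.7),

$$\begin{aligned}\langle F,M^{(0)}\rangle&=\langle F,M^\circ\rangle+\sum_{i,l}\operatorname{tr}\big(F(y_iu_l)W_{il}\big)+\sum_{j=1}^RjS_j\xi_j+\langle F,H\rangle,\\ M^{(1)}&=M^{(0)}+E.\end{aligned}\tag{3.10}$$

In this formula $M^\circ$ is the contribution to $M^{(0)}$ of all rows outside group (c), evaluated at $\theta=\theta^\circ$, and

$$\langle F,H\rangle=\sum_{\text{(b)}}\operatorname{tr}\Big[\big(F(y_i\cos\theta_l)-F(y_i\cos\theta_l^\circ)\big)(zz^T-I)\Big],\qquad\langle F,E\rangle=\sum_{\text{(a)}}z^T\big(F(\lambda)-F(0)\big)z.$$

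Each term has its own row $z^T$ of $Z$, and $\lambda$ runs over the numbers $\pm\epsilon x_i$. Write $W=(W_{il})$. The pair $(M^\circ,E)$ is independent of $(W,\xi)$, and $(M^\circ,E,H,\xi)$ is independent of $W$.

The squared lengths of the coefficient vectors of $W$ and of $\xi$ in (3.10) are

$$a^2=\sum_{i,l}\|F(y_iu_l)\|_F^2,\qquad b^2=\sum_{j=1}^Rj^2S_j^2.$$

Since $y\ne0$, we have $a>0$ whenever $F\ne0$. So the linear map that carries $W$ to its contribution to $M$ is onto.

Put $f_i=\max_{|u|\le y_i}\|F(u)\|_F$. By (P3),

$$\sum_if_i^2\le2a^2.\tag{3.11}$$

By (P1), $\|F_j\|_F\,y_i^j\le R^jf_i$. Also, $|S-S_0|\le\sum_{j\ge1}|S_j|\le2b$ on $[-1,1]$, and the coefficient of $u^j$ in $S$ is $\|y\|_j^j\operatorname{tr}F_j$. Hence, for $1\le j\le R$,

$$|\operatorname{tr}F_j|\,\|y\|_{2j}^j\le\sqrt{2m}\,R^ja,\qquad|\operatorname{tr}F_j|\,\|y\|_j^j\le2R^jb.\tag{3.12}$$

*Step 4: Removing $H$.* Recall that $\mathrm{Var}(z^TAz)=2\|A\|_F^2$ for symmetric $A$. Given $\xi$, the terms of $\langle F,H\rangle$ are independent and centered. By (P2), (3.7), and (3.11),

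$$\mathbb E\langle F,H\rangle^2\le2R^2\,\mathbb E\|\theta-\theta^\circ\|_2^2\sum_if_i^2\le16R^3\beta^2a^2.$$

Apply Lemma 3.4 with $X=W$. By (3.9) and independence we may take $\mathcal I=1$. Deleting $H$ from either $M^{(0)}$ or $M^{(1)}$ therefore changes the output distribution of a probing rule by at most $4R^{3/2}\beta d=1/16$.

*Step 5: Removing $E$.* Let $F$ be admissible and put $G=F-F(0)$. Then

$$\|G(u)\|_F^2=(\operatorname{tr}G(u))^2+h(u),\qquad h(u)=\sum_{j=1}^Rh_ju^j.$$

The bound on the degree of $h$ is the only use of admissibility in our estimates. We have

$$\mathbb E\langle F,E\rangle^2=\Big(\sum_\lambda\operatorname{tr}G(\lambda)\Big)^2+2\sum_\lambda h(\lambda)+2\sum_\lambda\big(\operatorname{tr}G(\lambda)\big)^2,\tag{3.13}$$

and we bound the three sums in turn, using $\epsilon R\le1/2$.

In the first sum the odd powers cancel. By (3.6) and (3.12),

$$\Big|\sum_\lambda\operatorname{tr}G(\lambda)\Big|\le2\sum_{j=2,4,\dots,R}\epsilon^j|\operatorname{tr}F_j|\,\|y\|_j^j\le C\epsilon Rb.$$

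For the second sum, note that $|h(u)|\le m\|G(u)\|_F^2\le4mf_i^2$ when $|u|\le y_i$. Applying (P1) and summing over $i$ gives $|h_j|\,\|y\|_j^j\le8mR^ja^2$. Again only even powers up to $R$ survive, so (3.6) yields

$$\Big|\sum_\lambda h(\lambda)\Big|\le Cm(\epsilon R)^2a^2.$$

For the third sum, the triangle inequality gives

$$\Big(\sum_\lambda(\operatorname{tr}G(\lambda))^2\Big)^{1/2}\le\sqrt2\sum_{j=1}^R\epsilon^j|\operatorname{tr}F_j|\,\|x\|_{2j}^j.$$

If $j\le r$, then $\|x\|_{2j}\le\|y\|_{2j}$ and we use the first bound in (3.12). If $r<j\le2r$, then

$$\|x\|_{2j}\le\|x\|_{2r}\le\|y\|_{2r}\le\|y\|_j,$$

and we use the second. The right-hand side is thus at most $C\epsilon R(\sqrt m\,a+b)$.

Substituting these bounds in (3.13), we obtain

$$\mathbb E\langle F,E\rangle^2\le Cm(\epsilon R)^2(a^2+b^2).$$

Apply Lemma 3.4 with $X=(W,\xi)$, $Y=M^\circ$, and $\mathcal I=\pi^2/\beta^2$. Once $H$ has been deleted, deleting $E$ changes the output distribution by at most

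$$C\sqrt m\,\epsilon Rd/\beta\le Ck^9\epsilon.$$

Choose $\epsilon=ck^{-9}$ so that this is at most $1/8$.

*Step 6: Conclusion.* By Steps 4 and 5 and Lemma 3.2, the outputs of any $(k,t)$-estimator on $B_0$ and $B_1$ are within $1/16+1/8+1/16=1/4$ in total variation.

Suppose that the estimator achieves the tolerance $\tau$, and that $\tau^2K\Phi(y)<\epsilon\Phi(x)$. By (3.8), its output is at most $\tau K\Phi(y)$ with probability at least $2/3$ on $B_0$, and with probability at most $1/3$ on $B_1$. This is a contradiction. Hence, by (3.6),

$$\tau^2\ge\frac{\epsilon\,\Phi(x)}{K\,\Phi(y)}\ge c\,k^{-15}D_r,$$

which proves Theorem 3.1. ∎

The exponent $8$ in (3.1) has not been optimized, but some power of $k$ is needed. With $k=n$ the whole matrix can be read, whereas the nuclear norm has $D_r=\sqrt n$ for every $r$.

We can now say exactly when (1.1) is possible.

**COROLLARY 3.5.** *Fix $k$ and $t$, let $r=\min\{k,2t+2\}$, and let a unitarily invariant norm be given on $\mathbb R^{n\times n}$ for each $n$. The following are equivalent.*

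1. *There are $(k,t)$-estimators satisfying (1.1), with $\delta(k,\tau)$ independent of $n$ and tending to $0$ as $\tau\to\infty$.*
2. *The tolerance $\tau_{k,t}$ is bounded in $n$.*
3. *There are weights $w_{j,n}\ge0$ and a constant $\kappa$ such that, for all $n$ and $B$,*
$$\max_{j\le r}w_{j,n}\|B\|_{(2j)}\le\|B\|\le\kappa\max_{j\le r}w_{j,n}\|B\|_{(2j)}.$$

*Proof.* Clearly 1 implies 2. If 2 holds, then $D_r$ is bounded by Theorem 3.1, and (2.2) gives 3. If 3 holds, then $w_{j,n}\le c_j$, so $D_r\le\kappa$, and Proposition 2.3 gives 1. ∎

### 3.4. An exact constant

When the spectrum stays in a fixed compact set, Lemma 3.2 leads to a result with no loss in the constant. The polynomial estimator that attains it is standard; see [7]. For fixed $k$ and $n\to\infty$, the proof replaces the $4k$ moments of [15] by the optimal $2k$. Unlike [5, 15], we do not quantify how large $n$ must be.

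**THEOREM 3.6.** *Fix $k\ge1$, a nonempty compact set $\Omega\subset\mathbb R$, and a continuous function $g:\Omega\to\mathbb R$. Let $\epsilon_n$ be the infimum of all $\epsilon$ for which some randomized adaptive algorithm, using $k$ products, estimates $n^{-1}\operatorname{tr}g(A)$ within $\epsilon$ with probability at least $2/3$, for every symmetric $A\in\mathbb R^{n\times n}$ with spectrum in $\Omega$. Then*

$$\lim_{n\to\infty}\epsilon_n=\epsilon_*:=\min_{\deg q\le2k}\ \max_{u\in\Omega}|g(u)-q(u)|.$$

*Proof.* Let $q$ be a best approximation and $z$ a standard normal vector. The number $z^Tq(A)z/n$ can be computed from $z,Az,\dots,A^kz$. Its bias is at most $\epsilon_*$ and its variance is $O(1/n)$, uniformly in $A$. Thus $\limsup\epsilon_n\le\epsilon_*$.

For the converse, assume $\epsilon_*>0$ and let $0<\epsilon'<\epsilon_*$. By the dual characterization of best approximation, there are finitely supported probability measures $\mu,\mu'$ on $\Omega$ with equal moments up to order $2k$ and $\int g\,d(\mu-\mu')=2\epsilon_*$. Mix a little of each into the other. They then have positive weights $\mu_l,\mu_l'$ on the same points $\lambda_1,\dots,\lambda_\ell$, and $\int g\,d(\mu-\mu')>2\epsilon'$.

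Let $\xi_1,\dots,\xi_\ell$ be independent standard normal variables with average $\bar\xi$. Give $\lambda_l$ an integer multiplicity $n_l$ within $1$ of $n\mu_l+n^{3/4}(\xi_l-\bar\xi)$, with $\sum_ln_l=n$. If one of these targets is negative, an event whose probability tends to $0$, choose the multiplicities arbitrarily. Let $A=U\Lambda U^T$ have this spectrum, and construct $A'$ from $\mu'$ in the same way. The normalized traces of $g(A)$ and $g(A')$ converge in probability to $\int g\,d\mu$ and $\int g\,d\mu'$. By Lemma 3.2 with $r=k$, it suffices to show that the outputs of probing rules in the two cases become close in total variation, uniformly over the rules.

We have $\langle F,M\rangle=\sum_l\operatorname{tr}(F(\lambda_l)W_l)$, where, given $\xi$, the $W_l$ are independent $m\times m$ Wishart matrices with $n_l$ degrees of freedom. For fixed $m$, the matrix $(W_l-n_lI)/\sqrt{n_l}$ converges in total variation to a centered symmetric Gaussian matrix $G_l$ with $\mathrm{Var}\operatorname{tr}(\Gamma G_l)=2\|\Gamma\|_F^2$ for symmetric $\Gamma$; see [3]. At a cost $o(1)$ in total variation, we may therefore replace $W_l$ by

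$$n\mu_lI+X_l,\qquad X_l=n^{3/4}(\xi_l-\bar\xi)I+\sqrt{n\mu_l}\,G_l.$$

The mean of $M$ is now the same for $\mu$ and $\mu'$. Put $s=\operatorname{tr}F$, and let $\bar s$ be the average of the numbers $s(\lambda_l)$. Then

$$\mathrm{Var}\langle F,M\rangle=n^{3/2}\sum_l(s(\lambda_l)-\bar s)^2+2n\int\|F\|_F^2\,d\mu.$$

If $F$ is admissible, (3.2) and the equality of the moments give

$$\Big|\int\|F\|_F^2\,d(\mu-\mu')\Big|=\Big|\int(s-\bar s)^2\,d(\mu-\mu')\Big|\le\sum_l(s(\lambda_l)-\bar s)^2.$$

So the two variances of every admissible functional differ by a relative amount of at most $\eta=2n^{-1/2}$.

Choose linear coordinates on the space of the $X_l$, whose dimension $N$ is fixed, in which the first Gaussian density $\varphi$ is standard. Let $\varphi'$ be the second. Fix the randomness of the rule, and let $\rho(x)$ be the ratio of the integrals of $\varphi'$ and $\varphi$ over the fiber through $x$. This is a ratio of two centered Gaussian densities on $L(x)$, with covariances $\Sigma'$ and $I$ satisfying $\|\Sigma'-I\|_2\le\eta$. Hence $|\log\rho(x)|\le\eta(N+\|x\|_2^2)$ once $\eta\le1/4$.

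Lemma 3.3, applied to $\varphi'-\rho\varphi$, bounds the total variation distance between the outputs by

$$\int\big(e^{\eta(N+\|x\|_2^2)}-1\big)\varphi(x)\,dx,$$

which tends to $0$. Thus $\liminf\epsilon_n\ge\epsilon'$ for every $\epsilon'<\epsilon_*$. ∎

## 4. Examples

Theorem 3.1 reduces the estimation problem to the computation of

$$D_r=\max\{\Phi(x):\ \|x\|_{2j}\le1/c_j,\ 1\le j\le r\}.\tag{4.1}$$

**COROLLARY 4.1.** *For the Schatten $p$-norm, $1\le p\le\infty$, we have $c\,k^{-8}n^\alpha\le\tau_{k,t}\le18\,n^\alpha$, where $r=\min\{k,2t+2\}$ and*

$$\alpha=\begin{cases}\dfrac{(p-2i)(2i+2-p)}{4p^2}&\text{if }2i\le p\le2i+2\text{ for an integer }0\le i<r,\\[2ex]\dfrac1{4r}-\dfrac1{2p}&\text{if }p\ge2r.\end{cases}$$

*Proof.* Here $1/c_j=\max\{1,n^{1/(2j)-1/p}\}$. It suffices to show that $n^{2\alpha}/2\le D_r\le n^{2\alpha}$.

If $p\le2$, then $\|x\|_p\le n^{1/p-1/2}\|x\|_2$, and the constant vector of unit length attains the maximum in (4.1). If $p\ge2r$, then $\|x\|_p\le\|x\|_{2r}$, and $n^{1/(2r)-1/p}e_1$ attains the maximum.

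In the remaining case $1\le i<r$. Put $\gamma=1/(2i)-1/p$ and $\gamma'=1/p-1/(2i+2)$, so that $\gamma\gamma'/(\gamma+\gamma')=2\alpha$. By Hölder's inequality, every feasible $x$ satisfies

$$\|x\|_p\le\|x\|_{2i}^{\gamma'/(\gamma+\gamma')}\,\|x\|_{2i+2}^{\gamma/(\gamma+\gamma')}\le n^{2\alpha}.$$

Conversely, let $x$ have $s=\lfloor n^{\gamma/(\gamma+\gamma')}\rfloor$ nonzero entries, each equal to $s^{-1/(2i+2)}$. Then $\|x\|_{2i+2}=1$ and $\|x\|_{2i}\le n^\gamma$. These two constraints imply the others, and $\|x\|_p=s^{\gamma'}\ge n^{2\alpha}/2$. ∎

Table 4.1 lists some of these exponents.

**Table 4.1.** *The exponent $\alpha$ in the optimal tolerance $\tau_{k,t}\asymp n^\alpha$ for fixed $k$.*

| $p$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| 1 | 1/4 | 1/4 | 1/4 | 1/4 |
| 2 | 0 | 0 | 0 | 0 |
| 3 | 1/12 | 1/36 | 1/36 | 1/36 |
| 4 | 1/8 | 0 | 0 | 0 |
| 6 | 1/6 | 1/24 | 0 | 0 |
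| 8 | 3/16 | 1/16 | 1/48 | 0 |
| $\infty$ | 1/4 | 1/8 | 1/12 | 1/16 |

The Schatten $2j$-norm admits (1.1) precisely when $k\ge j$ and $2t+2\ge j$. For the spectral norm with unrestricted use of the transpose, the exponent $1/(4k)$ of the power estimate cannot be improved by any algorithm. Without the transpose, a second product lowers the exponent from $1/4$ to $1/8$, and no further fixed number of products lowers it again.

As a second example, consider the Ky Fan norm, the sum of the $s$ largest singular values. The unit ball of its gauge function is the convex hull of the vectors $\pm e_i$ and $(\pm1,\dots,\pm1)/s$. Hence $1/c_j=\max\{1,n^{1/(2j)}/s\}$. Moreover, $\Phi(x)\le s^{1-1/(2j)}\|x\|_{2j}$, with equality for all $j$ when $x$ has $s$ equal nonzero entries. Therefore

$$D_r=\min_{1\le j\le r}\ \max\left\{s^{1-1/(2j)},\ (n/s)^{1/(2j)}\right\}.$$

This tends to infinity with $n$ for fixed $r$, however $s$ is chosen. No sequence of Ky Fan norms admits (1.1) with fixed $k$.

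## 5. Conclusion

For worst-case estimation of unitarily invariant norms, $k$ products with at most $t$ transposes are worth the first $\min\{k,2t+2\}$ even Schatten norms, up to a factor in the tolerance that is polynomial in $k$. The rank-independent behavior established in [8] for the Frobenius norm extends to norms uniformly equivalent to weighted maxima of these Schatten norms, and to no other unitarily invariant norms. In all cases the Schatten estimator, which draws at most two random vectors, has the optimal dependence on the dimension for fixed $k$.

We have not determined the best power of $k$ in (3.1), or the optimal rate at which $\delta(k,\tau)$ can decay with $\tau$. Norms that are not unitarily invariant are outside the scope of our argument.
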